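# One gradient per round: variational Thompson sampling for generalized linear bandits, and a separation from Langevin Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thompson sampling (TS) for contextual bandits is often run with a few steps per round of variational inference (VI) or Langevin Monte Carlo (LMC). The regret bounds of Clavier, Huix and Durmus for VI, and of Xu et al. for LMC, concern the linear model. They require at least as many steps per round as the condition number of the design, which can be of the order of the horizon $T$. We prove that VI needs only one gradient evaluation per round, and that it does not need linearity. A Gaussian scheme with no Hessian and no matrix inversion attains regret $\tilde O(d^{3/2}\sqrt T)$ in generalized linear bandits with adversarial contexts, and it stays close to the exact posterior in total variation at every round. In contrast, LMC with $K$ steps per round has worst-case regret $\tilde\Omega(T/\sqrt K)$, already in a linear model of dimension three, for every temperature and regularization.

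## 1 Introduction

In a contextual bandit, an agent repeatedly picks one of several actions described by feature vectors and sees only the reward of that action. Thompson sampling (Thompson, 1933) acts greedily on a draw from the posterior. In the linear model, with a suitably inflated posterior, its regret is $\tilde O(d^{3/2}\sqrt T)$ (Agrawal and Goyal, 2013). Outside conjugate models the posterior must be approximated, preferably by a generic method that only differentiates the log-density.

Xu et al. (2022) analyzed such a method based on Langevin Monte Carlo (LMC-TS). Clavier, Huix and Durmus (2024) introduced one based on Gaussian variational inference (VITS). Both papers recover the rate $d^{3/2}\sqrt T$ by running their inner loop to convergence. This takes $\tilde O(\kappa_t)$ Langevin steps or $\tilde O(\kappa_t^2)$ variational steps at round $t$, where the condition number $\kappa_t$ of the design can be of order $t$.

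The work of Clavier et al. leaves three questions open. Their theorem treats only the linear model, where no approximation is needed. Their Hessian-free algorithm has no guarantee. Finally, in their experiments ten variational steps do better than fifty Langevin steps on ill-conditioned problems, although the known bounds suggest the opposite. We give a theorem for each of these questions.

The **first contribution** is a regret bound for a Hessian-free variational TS in nonlinear models (Theorem 3.3). The algorithm uses one gradient of the log-posterior per round and $O(d^2)$ further operations. No diversity of the contexts and no warm-up are required. Behind this bound is a statement about inference (Theorem 3.4): for every adaptive design, the variational iterate follows the exact posterior in total variation. The main observation is that a prior precision of order $d$, up to logarithms, has two effects. It leaves the order of the regret unchanged, and it slows the posterior enough for a rank-one method to follow it.

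The **second contribution** is a lower bound for LMC-TS (Theorem 3.5). To reach regret $\tilde O(\sqrt T)$ it needs $\tilde\Omega(T)$ gradients per round, whereas VI needs one.

The **third contribution** concerns the original algorithm VITS-I, which is not preconditioned. In the linear model, one of its steps per round suffices in place of $\tilde O(\kappa_t^2)$ (Theorem 3.6). Preconditioning therefore does not by itself explain the separation.

**Related work.** Phan et al. (2019) showed that a small constant inference error can cause linear regret. Huang et al. (2024) bound the regret in linear bandits, assuming that two $\alpha$-divergences to the posterior stay bounded. Mazumdar et al. (2020) analyze Langevin TS for multi-armed bandits with strongly log-concave likelihoods. Korda et al. (2015) and Ding et al. (2021) obtain regret bounds from stochastic gradient updates when the design is well conditioned. The tracking of changing log-concave targets by Markov chains is studied by Narayanan and Rakhlin (2017), Lee et al. (2019) and Ohn (2026).

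For generalized linear bandits (Filippi et al., 2010), the rate $d^{3/2}\sqrt T$ is known for algorithms that build a curvature matrix from the features or sample the exact tempered posterior (Abeille and Lazaric, 2017; Jun et al., 2017; Jaiswal et al., 2026). Variance-sensitive versions appear in Faury et al. (2022) and Perneczky et al. (2026). We do not improve this rate. What is new is that a generic inference method attains it with one gradient per round. Our use of self-concordance, and of a regularization growing with $d$, follows Faury et al. (2020).

The update we analyze combines two known devices: natural-gradient steps on a covariance factor (Glasmachers et al., 2010; Lin et al., 2021) and the control variate of Roeder et al. (2017). Its contraction over about $d$ steps parallels randomized quasi-Newton methods (Gower and Richtárik, 2017).

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_A^2=x^\top Ax$. Fix $\delta\in(0,1)$ and set
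$$L=C_0\log(4dT/\delta),$$
where $C_0$ is a large absolute constant. The letters $c,C$ denote positive absolute constants that do not depend on $C_0$, so we may use $CL^{-1/2}\le1$. An event is *negligible* if its probability is at most $CT^2Le^{-L/4}$. A bounded number of negligible events have total probability at most $\delta$.

## 2 Approximate Thompson sampling for contextual bandits

**Contextual bandit:** At round $t\le T$ the agent receives a finite nonempty set $\mathcal A_t$ of feature vectors in the unit ball of $\mathbb R^d$. This set may depend on everything that happened in earlier rounds. The agent picks $\phi_t\in\mathcal A_t$ and observes a reward $r_t$ with mean $\mu(u_t)$, where $u_t=\phi_t^\top\theta^\star$ and $\mu=\psi'$ is a known increasing function. With $u_t^\star=\max_{\phi\in\mathcal A_t}\phi^\top\theta^\star$, the cumulative regret is
$$\mathrm{CRegret}(T)=\sum_{t\le T}\big(\mu(u_t^\star)-\mu(u_t)\big).$$

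**Thompson sampling:** Under the prior $\mathrm N(0,I/\lambda)$, the posterior at round $t$ is $p_t\propto e^{-U_t}$, where
$$U_t(\theta)=\frac\lambda2\|\theta\|^2+\sum_{s<t}\big(\psi(\phi_s^\top\theta)-r_s\phi_s^\top\theta\big).$$
The analysis uses
$$\hat\theta_t=\arg\min U_t,\qquad H_t=\nabla^2U_t(\hat\theta_t),\qquad V_t=\lambda I+\sum_{s<t}\phi_s\phi_s^\top,$$
with $\hat\theta_0=0$ and $H_0=V_0=\lambda I$. The number $\kappa_t$ is the condition number of $V_t$. Each algorithm below produces a parameter $\tilde\theta_t$ and plays $\phi_t\in\arg\max_{\phi\in\mathcal A_t}\phi^\top\tilde\theta_t$. The vectors $\xi,\xi_t,Z_t$ are always fresh standard Gaussians.

**Variational inference TS:** The variational algorithms maintain $q_t=\mathrm N(m_t,\Sigma_t)$, with $\Sigma_t=B_tB_t^\top$, by stochastic gradient steps on the Kullback–Leibler divergence to their target. VITS-I (Clavier et al., 2024) uses the Wasserstein gradient of Lambert et al. (2022) for the tempered target $e^{-U_t/\tau}$. With one step of size $\gamma\tau$ per round, it reads
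$$
\begin{aligned}
m_t&=m_{t-1}-\gamma\nabla U_t(\vartheta_t),\qquad \vartheta_t=m_{t-1}+B_{t-1}\xi_t,\\
B_t&=\big(I-\gamma\nabla^2U_t(\vartheta_t)\big)B_{t-1}+\gamma\tau B_{t-1}^{-\top},\qquad \tilde\theta_t=m_t+B_tZ_t.
\end{aligned}\tag{1}
$$

**Presentation of VITS-NG:** Parametrize the Gaussians near $\mathrm N(m,BB^\top)$ as the laws of $m+B(a+(I+X)\xi)$. The gradient of $\mathrm{KL}(\cdot\,|\,p_t)$ at $(a,X)=(0,0)$ is $(\mathbb E g,\mathbb E g\xi^\top)$, where $g=B^\top\nabla U_t(m+B\xi)-\xi$. Replacing both expectations by one sample gives the following natural-gradient (NG) scheme.

> **Algorithm 1 (VITS-NG).** Parameters: $\lambda,h,\rho$. Start from $m_0=0$ and $B_0=I/\sqrt\lambda$. For $t=1,\dots,T$:
> 1. Compute $g_t=B_{t-1}^\top\nabla U_t(m_{t-1}+B_{t-1}\xi_t)-\xi_t$.
> 2. Set $m_t=m_{t-1}-B_{t-1}g_t$ and $B_t=B_{t-1}(I-hg_t\xi_t^\top)$.
> 3. Play greedily for $\tilde\theta_t=m_t+\rho B_tZ_t$ and observe $r_t$.

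The data enter only through the single gradient in line 1. The factor $\rho$ is the usual inflation of frequentist TS. In the linear model it plays the role of $\sqrt\tau$.

**Presentation of LMC-TS:** At round $t$, the algorithm of Xu et al. (2022) starts from $\tilde\theta_{t-1}$ and obtains $\tilde\theta_t$ by $K$ iterations of
$$\theta\leftarrow\theta-\gamma_t\nabla U_t(\theta)+\sqrt{2\gamma_t\tau}\,\xi.\tag{2}$$

## 3 Main results

### 3.1 Generalized linear bandit

**Assumption 3.1 (link).** The function $\psi$ is $C^3$ on $\mathbb R$, and $\mu=\psi'$ satisfies $0<\dot\mu\le1$ and $|\ddot\mu|\le\dot\mu$.

**Assumption 3.2 (reward).** We have $\|\theta^\star\|\le S$ for a known $S\ge1$. Given the past and $\phi_t$,
$$\log\mathbb E e^{zr_t}\le\psi(u_t+z)-\psi(u_t)\quad\text{for all }z\in\mathbb R.$$

Equality holds for the exponential family with log-partition function $\psi$. The assumptions cover logistic rewards. They also cover the *linear model* $\psi(u)=u^2/2$ with any 1-sub-Gaussian noise. Put $\nu_t=\dot\mu(u_t^\star)$ and $c_\mu=\min_{|u|\le3S}\dot\mu(u)$.

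**Theorem 3.3.** *Let Assumptions 3.1 and 3.2 hold. Run Algorithm 1 with $h=1/(dL^5)$, $\lambda=9S^2dL^8$ and $\rho=6S^{3/2}\sqrt\lambda$. With probability at least $1-\delta$,*
$$\mathrm{CRegret}(T)\le CS^{5/2}L^5\,d^{3/2}\Big(\sum_{t\le T}\nu_t\Big)^{1/2}+\frac{CS^5L^{10}d^3}{c_\mu}.$$

The proof is in Appendix A. The worst-case slope $c_\mu$ appears only in the lower-order term, and the algorithm does not use it. Take $S=1$, as in Clavier et al. Since the regret is also at most $2T$, the bound becomes $CL^5d^{3/2}\sqrt T$ for both linear and logistic bandits.

The main ingredient is the next result, proved in Appendix B. It makes no distributional assumption on the data.

**Theorem 3.4.** *Let Assumption 3.1 hold. Let $\varepsilon\in(0,1]$, $G\ge1$, $h=1/(dL^5)$ and $\lambda\ge G^2dL^7/\varepsilon^2$. Run lines 1 and 2 of Algorithm 1 on any adaptively generated sequence $(\phi_t,r_t)$ with $\|\phi_t\|\le1$. Outside a negligible event, the following holds for every $t\le T$ such that $|r_s-\mu(\phi_s^\top\hat\theta_s)|\le G$ for all $s<t$:*
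$$\|m_t-\hat\theta_t\|_{H_t}\le\varepsilon,\qquad\|B_t^\top H_tB_t-I\|_F\le\varepsilon/L,\tag{3}$$
*and $\|q_t-p_t\|_{\mathrm{TV}}\le C\varepsilon$.*

For logistic regression the condition on the residuals always holds with $G=1$. Clavier et al. motivate the Gaussian family by the Bernstein–von Mises theorem. Theorem 3.4 gives a finite-sample form of that motivation which remains valid in directions that the agent has rarely explored.

### 3.2 Linear bandit

We now show that LMC-TS admits no comparable guarantee. A *tuning* of (2) consists of:

- any $\lambda>0$ and $\tau>0$;
- an initial law $\mathrm N(0,v_0I)$ with $v_0\ge0$;
- steps $\gamma_t\in(0,1/\|V_t\|]$ given by any function of $t$ and $\|V_t\|$.

All of these may depend on $T$ and $K$. The step sizes analyzed by Xu et al. are of this form.

**Theorem 3.5.** *Let $T\ge8$ and $1\le K\le T$, and fix any tuning of LMC-TS. There are linear bandits with $d=3$, $\|\theta^\star\|\le1$, noiseless rewards and at most two actions per round, for which:*

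*(a) $\mathbb E\,\mathrm{CRegret}(T)\ge cT/\sqrt{K\log T}$, where each action set depends only on the round and the previous action;*

*(b) $\mathbb E\,\mathrm{CRegret}(T)\ge cT^{2/3}/(K\log T)^{1/3}$, where the action sets are fixed in advance.*

The proof is in Appendix C. By (a), the worst-case number $\tilde O(T)$ of steps prescribed by Xu et al. is necessary. The obstruction is that a chain injects the same amount of noise in every direction. If this amount is large, the chain errs in well-explored directions. If it is small, the chain keeps its opinion about an unexplored direction from one round to the next.

VITS-I is as slow to converge as LMC, but it draws a fresh sample at each round. This turns out to be enough.

**Theorem 3.6.** *Consider the linear model under Assumption 3.2 with $S=1$. Run (1) from $m_0=0$ and $B_0=\sqrt{\tau/\lambda}\,I$, with $\lambda=dL^5$, $\tau=\lambda L^2$ and $\gamma=L^{-5}/(T+\lambda d)$. With probability at least $1-\delta$,*
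$$\mathrm{CRegret}(T)\le CL^5d^{3/2}\sqrt T.$$

Here $q_t$ can be far from its target. Appendix D shows that its covariance nevertheless always covers the error of its mean.

**Comparison table.** Logarithms are omitted and $S=1$.

| Algorithm | Model | Work per round | Regret |
|---|---|---|---|
| LMC-TS (Xu et al.) | linear | $\kappa_t$ gradients | $d^{3/2}\sqrt T$ |
| VITS-I (Clavier et al.) | linear | $\kappa_t^2$ gradients, Hessians and inversions | $d^{3/2}\sqrt T$ |
| LMC-TS (Theorem 3.5) | linear | $K$ gradients | at least $T/\sqrt K$ |
| VITS-I (Theorem 3.6) | linear | one gradient, Hessian and inversion | $d^{3/2}\sqrt T$ |
| VITS-NG (Theorem 3.3) | generalized linear | one gradient | $d^{3/2}\sqrt T$ |

## 4 Conclusion and perspectives

One gradient per round gives variational TS the regret rate of linear TS, in nonlinear models and for arbitrary contexts. LMC-TS needs nearly $T$ gradients per round for the same rate.

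The results have limits. We count gradients of $U_t$, and in a nonlinear model each one requires a pass over the data, so algorithms tailored to the model can be cheaper. The powers of $L$ and $S$ are not optimized. Theorem 3.5 concerns the single chain (2) with action sets that change over time, and it says nothing about other samplers. Non-convex likelihoods, such as those of neural networks, remain open.

## A Proof of the regret bound

Assumption 3.1 implies
$$e^{-|z|}\dot\mu(u)\le\dot\mu(u+z)\le e^{|z|}\dot\mu(u).\tag{4}$$
Put $\Delta_t=u_t^\star-u_t\in[0,2S]$ and $\omega=2\sqrt{dL}$. We give the main steps first and prove the lemmas in Section A.2.

### A.1 Proof of Theorem 3.3

We work outside the negligible events of the results invoked.

**1. The sampling law covers $\theta^\star$.** By Assumption 3.2 and $\dot\mu\le1$, the noise $r_t-\mu(u_t)$ is 1-sub-Gaussian. Outside a negligible event it is therefore at most $\sqrt L$ in absolute value for all $t$. Lemma A.1 then gives
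$$|r_t-\mu(\phi_t^\top\hat\theta_t)|\le\sqrt L+2S\le3S\sqrt L.$$
Theorem 3.4 applies with $G=3S\sqrt L$ and $\varepsilon=1$. Together with Lemma A.1 it yields
$$\tfrac12H_t^{-1}\preceq\Sigma_t\preceq2H_t^{-1},\qquad\|m_t-\theta^\star\|_{H_t}\le4S^{3/2}\sqrt\lambda.$$
Hence $\|m_t-\theta^\star\|_{\Sigma_t^{-1}}\le\rho$. Lemma A.2 thus applies with $P_t=\rho^2\Sigma_t$ and $b_t=\omega\rho\|\phi_t\|_{\Sigma_t}$.

**2. Squared gaps.** Since $\|\hat\theta_t\|\le3S$, we have $H_t\succeq c_\mu V_t$. So
$$b_t\le\bar b_t:=\omega\rho\sqrt{2/c_\mu}\,\|\phi_t\|_{V_t^{-1}}.$$
Put $Q=\omega^2\rho^2dL\le CS^5d^3L^{10}$. Lemmas E.2 and A.2 give
$$\sum_t\bar b_t^2+\sum_t\Delta_t^2\le CQ/c_\mu.\tag{5}$$

**3. Weighted gaps.** Call a round $s$ *regular* if $\Delta_s\le1$ and $\bar b_s\le1$. For regular $s<t$, Lemma A.1 and $H_t\succeq c_\mu V_s$ give
$$|\phi_s^\top(\hat\theta_t-\theta^\star)|\le\rho\|\phi_s\|_{H_t^{-1}}\le\bar b_s\le1.$$
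Thus $|\phi_s^\top\hat\theta_t-u_s^\star|\le2$, and by (4),
$$H_t\succeq e^{-2}\Big(\lambda I+\sum_{s<t,\ s\text{ regular}}\nu_s\phi_s\phi_s^\top\Big).$$
Lemma E.2, applied to the vectors $\sqrt{\nu_s}\phi_s$, shows that the sum of $\nu_tb_t^2$ over regular rounds is at most $CQ$. In every other round, $\nu_tb_t\le\bar b_t\le\bar b_t^2+\Delta_t^2$. By Cauchy–Schwarz and (5),
$$\sum_t\nu_tb_t\le C\Big(Q\sum_t\nu_t\Big)^{1/2}+CQ/c_\mu.\tag{6}$$

**4. Conclusion.** Since $|\ddot\mu|\le1$, we have $\mu(u_t^\star)-\mu(u_t)\le\nu_t\Delta_t+\Delta_t^2/2$. Sum over $t$ and apply Lemma A.2, (5) and (6). ∎

### A.2 Main lemmas

**Lemma A.1 (concentration of the mode).** *Let Assumptions 3.1 and 3.2 hold and let $\lambda\ge4dL$. Outside a negligible event, for all $t\le T$,*
$$U_t(\theta^\star)-U_t(\hat\theta_t)\le\lambda S^2,\qquad\|\hat\theta_t-\theta^\star\|\le2S,\qquad\|\hat\theta_t-\theta^\star\|_{H_t}^2\le11\lambda S^3.$$

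*Proof.* We use the method of mixtures. By Assumption 3.2, for each $\theta$ the process
$$\exp\sum_{s<t}\big(r_s\phi_s^\top(\theta-\theta^\star)-\psi(\phi_s^\top\theta)+\psi(u_s)\big)$$
is a supermartingale started at 1. So is its integral against the prior,
$$M_t=(\lambda/2\pi)^{d/2}e^{U_t(\theta^\star)-\lambda\|\theta^\star\|^2/2}\int e^{-U_t}.$$
With probability at least $1-e^{-L}$, we have $M_t\le e^L$ for all $t$. Since $\nabla^2U_t\preceq(\lambda+T)I$,
$$M_t\ge(1+T)^{-d/2}\exp\big(U_t(\theta^\star)-U_t(\hat\theta_t)-\lambda S^2/2\big).$$
This proves the first claim. The second follows from $\lambda$-strong convexity. For the third, Taylor's formula and (4) give
$$U_t(\theta^\star)-U_t(\hat\theta_t)\ge\|\hat\theta_t-\theta^\star\|_{H_t}^2\int_0^1(1-x)e^{-2Sx}\,dx\ge\frac{\|\hat\theta_t-\theta^\star\|_{H_t}^2}{4eS}.\qquad∎$$

The next lemma adapts the saturated-arm argument of Agrawal and Goyal (2013).

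**Lemma A.2 (from coverage to regret).** *Suppose that, given all that precedes its draw, $\tilde\theta_t\sim\mathrm N(m_t,P_t)$. Put $b_t=\omega\|\phi_t\|_{P_t}$. Outside a negligible event, if $P_t\succ0$ and $\|m_t-\theta^\star\|_{P_t^{-1}}\le1$ for all $t$, then*
$$\sum_t\nu_t\Delta_t\le C\sum_t\nu_tb_t+CS^2L,\qquad\sum_t\Delta_t^2\le C\sum_tb_t^2+CS^2L.$$

*Proof.* Let $F_t(x)$ be either $\nu_tx$ or $x^2$. Write $\mathbb E_t$ for the conditional expectation just before the draw. Consider a round in which the hypothesis holds. By Lemma E.1, the event $\mathsf E_t=\{\|\tilde\theta_t-m_t\|_{P_t^{-1}}^2\le dL\}$ fails with conditional probability at most $2e^{-L/4}$. On $\mathsf E_t$,
$$|\phi^\top(\tilde\theta_t-\theta^\star)|\le\omega\|\phi\|_{P_t}\quad\text{for all }\phi.$$

Call $\phi\in\mathcal A_t$ *unsaturated* if $u_t^\star-\phi^\top\theta^\star\le\omega\|\phi\|_{P_t}$. An optimal action $\phi^\star$ is unsaturated. Let $\bar\phi$ minimize $\|\phi\|_{P_t}$ among unsaturated actions, and put $w_t=\min(2S,\omega\|\bar\phi\|_{P_t})$. On $\mathsf E_t$, the inequality $\phi_t^\top\tilde\theta_t\ge\bar\phi^\top\tilde\theta_t$ and the bound $\Delta_t\le2S$ give $\Delta_t\le2w_t+b_t$. Hence
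$$F_t(\Delta_t)\le8F_t(w_t)+2F_t(b_t).$$

The event $\mathsf O_t=\mathsf E_t\cap\{\phi^{\star\top}\tilde\theta_t\ge u_t^\star\}$ has conditional probability at least $\mathbb P(\mathrm N(0,1)\ge1)-2e^{-L/4}\ge1/10$. On it, $\phi_t$ is unsaturated, so $w_t\le b_t$.

Let $Y_t=F_t(w_t)\mathbf 1_{\mathsf O_t}/(4S^2)\in[0,1]$, and let $Y_t=0$ in rounds where the hypothesis fails. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_{s\le t}(\mathbb E_sY_s/2-Y_s)$ is a supermartingale. Thus $\sum_t\mathbb E_tY_t\le2\sum_tY_t+2L$ outside a negligible event. If the hypothesis holds in all rounds, this gives
$$\sum_tF_t(w_t)\le20\sum_tF_t(b_t)+80S^2L.\qquad∎$$

## B Tracking the posterior

### B.1 Proof of Theorem 3.4

Put $D_t=B_t^\top H_tB_t-I$, so that $D_0=0$ and (3) holds at time 0. Write $O_F(a)$ for a matrix of Frobenius norm at most $Ca$. Here $\mathbb E_t$ is the conditional expectation just before $\xi_t$ is drawn.

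Let $\mathsf G_t$ be the event that the residuals before round $t$ are bounded by $G$ and that (3) holds at time $t-1$. It is determined before $\xi_t$ is drawn. Steps 1 to 3 take place on $\mathsf G_t$, with the abbreviations
$$B=B_{t-1},\qquad M=B^\top H_tB,\qquad D=M-I,\qquad y=B^{-1}(m_{t-1}-\hat\theta_t).$$

**1. Effect of the new observation.** We have $G/\lambda\le h\varepsilon L^{-2}$ and $G/\sqrt\lambda\le\varepsilon$. Lemma B.1 and (3) therefore give
$$D=D_{t-1}+O_F(h\varepsilon L^{-2}),\qquad\|D\|_F\le2\varepsilon/L,\qquad\|y\|\le C\varepsilon.\tag{7}$$
In particular $I/2\preceq M\preceq2I$, and $\|B^\top\phi_s\|^2\le2/\lambda$ for all $s<t$.

**2. The mean update.** Let $\mathsf E_t$ be the event that
$$\|\xi_t\|^2\le dL,\qquad\|D\xi_t\|^2\le L\|D\|_F^2,\qquad\max_{s<t}(\phi_s^\top B\xi_t)^2\le2L/\lambda.$$
It is invariant under $\xi_t\mapsto-\xi_t$. By Lemma E.1, it fails with conditional probability at most $CTe^{-L/4}$.

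The gradient is evaluated at $\hat\theta_t+v$, where $v=B(y+\xi_t)$. On $\mathsf E_t$ we have $\max_s|\phi_s^\top v|\le C\sqrt{L/\lambda}\le1$ and $\|v\|_{H_t}\le C\sqrt{dL}$. Lemma B.2 gives
$$g_t=My+D\xi_t+R,\qquad\|R\|\le CL\sqrt{d/\lambda}\le C\varepsilon L^{-2}.\tag{8}$$
Hence $\|g_t\|\le C\varepsilon$. Moreover $m_t-\hat\theta_t=B(y-g_t)$, so
$$\|m_t-\hat\theta_t\|_{H_t}\le\sqrt2\,\|Dy+D\xi_t+R\|\le C\varepsilon L^{-1/2}\le\varepsilon.\tag{9}$$

**3. The covariance update.** We compute $\mathbb E_t[g_t\xi_t^\top\mathbf 1_{\mathsf E_t}]$ term by term from (8).

- The term $My$ contributes zero, by symmetry of $\mathsf E_t$.
- The term $D\xi_t$ contributes $D+O_F(\varepsilon L^{-2})$. Indeed, Cauchy–Schwarz bounds the operator norm of $\mathbb E_t[\xi_t\xi_t^\top\mathbf 1_{\mathsf E_t^c}]$ by $(CTe^{-L/4})^{1/2}\le1/L$.
- The coordinates of $\xi_t$ are orthonormal in $\mathrm L^2$. Bessel's inequality gives $\|\mathbb E_t[R\xi_t^\top\mathbf 1_{\mathsf E_t}]\|_F^2\le\mathbb E_t[\|R\|^2\mathbf 1_{\mathsf E_t}]$, so $R$ contributes $O_F(\varepsilon L^{-2})$.

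Define
$$X_t=(Mg_t\xi_t^\top+\xi_tg_t^\top M)\mathbf 1_{\mathsf E_t\cap\mathsf G_t},\qquad W_t=X_t-\mathbb E_tX_t,$$
both being zero off $\mathsf G_t$. Then $\|W_t\|_F\le C\varepsilon\sqrt{dL}$ always. Since $MD=D+D^2$, we have $\mathbb E_tX_t=2D+O_F(\varepsilon L^{-2})$ on $\mathsf G_t$. On $\mathsf E_t\cap\mathsf G_t$, the update of $B_t$ gives exactly
$$D_t=D-hX_t+h^2(g_t^\top Mg_t)\,\xi_t\xi_t^\top.$$
The last term is $O_F(h^2\varepsilon^2dL)=O_F(h\varepsilon L^{-4})$. With (7), we obtain
$$D_t=(1-2h)D_{t-1}-hW_t+O_F(h\varepsilon L^{-2}).\tag{10}$$

**4. Induction.** For fixed $t$, the sum $h\sum_{s\le t}(1-2h)^{t-s}W_s$ has martingale increments whose squared bounds add up to at most $Ch\varepsilon^2dL=C\varepsilon^2L^{-4}$. By Lemma E.3, outside a negligible event its Frobenius norm is at most $C\varepsilon L^{-3/2}$ for all $t$. Outside another negligible event, $\mathsf E_t$ holds whenever $\mathsf G_t$ does.

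Suppose now that the residuals before $t$ are bounded by $G$ and that (3) holds at all times before $t$. Then (10) holds at all times up to $t$. Unrolling it gives $\|D_t\|_F\le C\varepsilon L^{-3/2}\le\varepsilon/L$. Together with (9), this proves (3) at time $t$.

**5. Total variation.** Let $\Omega$ be the unit ball centered at $\hat\theta_t$. Let $p^\Omega,q^\Omega$ be $p_t,q_t$ conditioned on $\Omega$. Integration by parts gives
$$d=\mathbb E_{p_t}\big[\nabla U_t(\theta)^\top(\theta-\hat\theta_t)\big]\ge\lambda\,\mathbb E_{p_t}\|\theta-\hat\theta_t\|^2.$$
By (3), $\mathbb E_{q_t}\|\theta-\hat\theta_t\|^2\le Cd/\lambda$ as well. Both laws thus give mass at most $Cd/\lambda\le\varepsilon/2$ to the complement of $\Omega$.

On $\Omega$ we have $\nabla^2U_t\succeq H_t/e$. Write $\theta=m_t+B_t\xi$. Lemma E.4 and $H_t^{-1}\preceq2\Sigma_t$ give
$$\mathrm{KL}(q^\Omega|p^\Omega)\le C\,\mathbb E_\xi\big[\|B_t^\top\nabla U_t(\theta)-\xi\|^2\mathbf 1_{\theta\in\Omega}\big].$$
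Decompose the vector inside the norm as in (8), with $(m_t,B_t)$ in place of $(m_{t-1},B_{t-1})$. By (3), the first two terms have second moment at most $C\varepsilon^2$. By Lemma B.2, the remainder is at most $C\max_s|\phi_s^\top v|\,\|v\|_{H_t}$ on $\Omega$, where $v=\theta-\hat\theta_t$. The two factors have fourth moments at most $CL^2/\lambda^2$ and $Cd^2$, so the remainder has second moment at most $CLd/\lambda\le\varepsilon^2$. Pinsker's inequality and the triangle inequality finish the proof. ∎

### B.2 Technical lemmas

Fix $t$ and write $w_s=\dot\mu(\phi_s^\top\hat\theta_t)$, so that $H_t=\lambda I+\sum_{s<t}w_s\phi_s\phi_s^\top$.

**Lemma B.1 (the posterior moves slowly).** *Suppose $|r_t-\mu(\phi_t^\top\hat\theta_t)|\le G$ and $1\le G\le\lambda$. Then*
$$\|\hat\theta_{t+1}-\hat\theta_t\|_{H_t}\le\frac{2G}{\sqrt\lambda},\qquad\big\|H_t^{-1/2}(H_{t+1}-H_t)H_t^{-1/2}\big\|_F\le\frac{5G}\lambda.$$

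*Proof.* Let $v=\hat\theta_{t+1}-\hat\theta_t$. Since $\|\nabla U_{t+1}(\hat\theta_t)\|\le G$,
$$v^\top\big(\nabla U_{t+1}(\hat\theta_{t+1})-\nabla U_{t+1}(\hat\theta_t)\big)\le G\|v\|.$$
The left side is at least $\lambda\|v\|^2$, so $\|v\|\le G/\lambda\le1$. By (4) it is then also at least $\|v\|_{H_t}^2/e$. This proves the first bound.

Again by (4),
$$H_{t+1}-H_t=\sum_{s<t}w_sc_s\phi_s\phi_s^\top+\dot\mu(\phi_t^\top\hat\theta_{t+1})\phi_t\phi_t^\top,\qquad|c_s|\le2|\phi_s^\top v|.$$
The last term contributes at most $1/\lambda$. Put $a_s=H_t^{-1/2}\phi_s$. Then $\|a_s\|^2\le1/\lambda$ and $\sum_sw_sa_sa_s^\top\preceq I$. For any matrix $Q$ with $\|Q\|_F=1$,
$$\sum_sw_sc_s\,a_s^\top Qa_s\le\Big(\sum_sw_sc_s^2\Big)^{1/2}\Big(\frac1\lambda\sum_sw_s\|Qa_s\|^2\Big)^{1/2}\le\frac{2\|v\|_{H_t}}{\sqrt\lambda}\le\frac{4G}\lambda.\qquad∎$$

**Lemma B.2 (the gradient is nearly linear).** *If $\max_{s<t}|\phi_s^\top v|\le\zeta\le1$, then*
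$$\|\nabla U_t(\hat\theta_t+v)-H_tv\|_{H_t^{-1}}\le\zeta\|v\|_{H_t}.$$

*Proof.* We have $\nabla U_t(\hat\theta_t+v)=\bar Hv$ with $\bar H=\int_0^1\nabla^2U_t(\hat\theta_t+xv)\,dx$. By (4) and $e^z-1\le2z$ on $[0,1]$, we get $-\zeta H_t\preceq\bar H-H_t\preceq\zeta H_t$. ∎

## C Proof of the lower bound (Theorem 3.5)

**1. The instances.** Take $W=1$ for (a) and $W=\lceil T^{2/3}(K\log40T)^{-1/3}\rceil$ for (b). Set
$$n=\lceil T/2\rceil,\qquad\Delta=(512KW\log40T)^{-1/2},\qquad\theta^\star=(1/2,\,1/2,\,\Delta).$$
Note that $W\le T-n$. The first $n$ rounds offer only the basis vector $e_1$. Each later round offers one of four sets:

- the *idle* set $\{0\}$;
- a *test* $\{e_3,-e_3\}$, where the wrong choice costs $2\Delta$;
- a *probe* $\{\beta e_2,-\beta e_2\}$ with $\beta\in(0,1]$ small, where the choice reveals the sign of the second coordinate of the chain;
- an *offer* $\{0,(-1,2,0)/3\}$, where refusing the nonzero action costs $1/6$.

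An offer is accepted only if $2\tilde\theta_{t,2}\ge\tilde\theta_{t,1}$. The times of tests and probes will be deterministic.

**2. A reference chain.** Let $X_t$ be the chain obtained, with the same noise, if every offer is refused. It equals $\tilde\theta_t$ up to and including the first accepted offer. For this chain, $V_t=\lambda I+\operatorname{diag}(n_1,n_2,n_3)$ is deterministic, and $n_2,n_3\le n_1=\min(t-1,n)$. So the steps $\gamma_t$ are deterministic, and they depend neither on $\beta$ nor on the schedule after round $n$.

The rewards are noiseless, so each iteration of (2) acts on coordinate $i$ by
$$X_i\leftarrow\big(1-\gamma_t(\lambda+n_i)\big)X_i+\gamma_tn_i\theta_i^\star+\sqrt{2\gamma_t\tau}\,\xi_i,$$
with a multiplier in $[0,1]$. Thus $X_{t,1}\sim\mathrm N(f_t/2,s_t^2)$, where $f$ starts at 0 and, with $x=\gamma_t(\lambda+n_1)$, each iteration maps
$$f\mapsto(1-x)f+\gamma_tn_1,\qquad s^2\mapsto(1-x)^2s^2+2\gamma_t\tau.\tag{11}$$
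By induction, $0\le f\le n_1/(\lambda+n_1)$.

The third coordinate obeys the same recursions with $n_3\le n_1$ in place of $n_1$. The first map is nondecreasing in $f$ and in the count. The second is nondecreasing in $s^2$ and nonincreasing in the count. Hence $X_{t,3}$ is Gaussian with mean at most $\Delta f_t$ and variance at least $s_t^2$.

Call a round $t>n$ *noisy* if $s_t\ge\Delta f_t$, and *quiet* otherwise. This classification is deterministic and does not depend on the schedule. At a noisy round,
$$\mathbb P(X_{t,3}<0)\ge0.15.\tag{12}$$
At a quiet round $f_t>0$, and
$$\mathbb P(X_{t,1}\le f_t/4)\le e^{-1/(32\Delta^2)}\le1/(40T).\tag{13}$$
Outside the event in (13), accepting an offer requires $X_{t,2}>f_t/8$.

**3. Proof of (a).** Group the rounds after $n$ into consecutive pairs $(t-1,t)$, leaving any unpaired round idle. Round $t-1$ is a probe. If $t$ is noisy, it is a test. If $t$ is quiet, it is an offer when the agent has just chosen $-\beta e_2$, and it is idle otherwise.

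We can write $X_{t,2}=aX_{t-1,2}+b+N$, where $a\in[0,1]$, $0\le b\le K\gamma_tT\beta^2$, and $N$ is a centered Gaussian of variance at most $2K\gamma_t\tau\le Ks_t^2$. Choose $\beta$ so small that $b\le f_t/16$ at all quiet rounds and $\mathbb P(X_{t,2}<0)\ge1/3$ at all rounds. The latter is possible because the mean of $X_{t,2}$ tends to 0 with $\beta$, while its variance is at least $2\gamma_t\tau$.

At a quiet round,
$$\mathbb P(N\ge f_t/16)\le e^{-1/(512K\Delta^2)}=1/(40T).$$
With (13), the probability that any offer is accepted is at most $1/20$. So a pair ending in a noisy round costs at least $(0.15-1/20)\,2\Delta$ in expectation, and a pair ending in a quiet round costs at least $(1/3-1/20)/6$. There are at least $T/8$ pairs. The expected regret is therefore at least $cT\Delta$.

**4. Proof of (b).** Since $K\log40T\le T^2$, the ceiling in the definition of $W$ changes it by a factor at most 2. It follows that $T\Delta\ge cW$. If at least half of the rounds after $n$ are noisy, make every round after $n$ a test. By (12), the expected regret is at least $cT\Delta\ge cW$.

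Otherwise, split the rounds after $n$ into at most $2(T-n)/W$ windows of length at most $W$. One window contains at least $W/4$ quiet rounds. Make an offer at these rounds, and leave all other rounds after $n$ idle. Let $t_0$ be the round preceding the window. There are no probes, so $\mathbb P(X_{t_0,2}\le0)=1/2$.

Fix a quiet round $t$ in the window and put $\Gamma=K\sum_{t_0<u\le t}\gamma_u$. Then $X_{t,2}=aX_{t_0,2}+N$, where $a\in[0,1]$ and $N$ is a centered Gaussian of variance at most $2\tau\Gamma$. We bound $\tau$ and $\Gamma$ in turn.

The inequality $ns^2/\tau\ge f$ holds initially. It is preserved by (11), because $xf\le\gamma_tn$ gives
$$(1-x)^2f+2\gamma_tn\ge(1-x)f+\gamma_tn.$$
Since $t$ is quiet, we deduce $\tau\le n\Delta^2f_t$.

Next, $z=\Gamma(\lambda+n)$ is at most $KW$. By (11) and $1-e^{-z}\ge z/(1+z)$,
$$f_t\ge\frac n{\lambda+n}(1-e^{-z})\ge\frac{n\Gamma}{2KW}.$$

Hence $N$ has variance at most $4KW\Delta^2f_t^2$, and $\mathbb P(N\ge f_t/8)\le1/(40T)$. With (13), all the offers are refused with probability at least $1/2-1/20$. The expected regret is again at least $cW$. ∎

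## D One step of VITS-I (Theorem 3.6)

If $T<\lambda d$, the trivial bound $2T\le2\sqrt{\lambda dT}$ suffices. So assume $T\ge\lambda d$. Put
$$N=T+\lambda d\le2T,\qquad\varepsilon=d/\lambda=L^{-5},\qquad A_t=I-\gamma V_t.$$
Then $\gamma=\varepsilon/N$, $\operatorname{tr}V_t\le N$, $I/2\preceq A_t\preceq I$ and $\varepsilon N\ge1$.

**1. The covariance.** Since $\nabla^2U_t=V_t$, recursion (1) gives
$$\Sigma_t=A_t\Sigma_{t-1}A_t+2\gamma\tau A_t+\gamma^2\tau^2\Sigma_{t-1}^{-1}\succeq A_t\Sigma_{t-1}A_t+\gamma\tau I.\tag{14}$$
We have $A_tV_t^{-1}A_t=V_t^{-1}-2\gamma I+\gamma^2V_t$. As in Clavier et al., induction then gives $\Sigma_t\succeq\frac\tau2V_t^{-1}$. In turn, $\Sigma_t\preceq A_t\Sigma_{t-1}A_t+2\gamma\tau I$.

Define $\Lambda_0=0$ and
$$\Lambda_t^-=\Lambda_{t-1}+V_{t-1}^{-1}-V_t^{-1},\qquad\Lambda_t=A_t\Lambda_t^-A_t.$$
These matrices are positive semidefinite, and a second induction gives
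$$\Sigma_{t-1}\preceq2\tau(V_t^{-1}+\Lambda_t^-),\qquad\Sigma_t\preceq2\tau(V_t^{-1}+\Lambda_t).\tag{15}$$

**2. Two bounds on the lag $\Lambda_t$.** The increments $V_{t-1}^{-1}-V_t^{-1}$ have total trace at most $\varepsilon$. Also $\operatorname{tr}\Lambda_t^--\operatorname{tr}\Lambda_t\ge\gamma\operatorname{tr}(V_t\Lambda_t)$. Therefore
$$\operatorname{tr}\Lambda_t\le\operatorname{tr}\Lambda_t^-\le\varepsilon,\qquad\sum_t\operatorname{tr}(V_t\Lambda_t)\le N.\tag{16}$$

Let $y_t=\operatorname{tr}(V_t^2\Lambda_t)$ and $y_t^-=\operatorname{tr}(V_t^2\Lambda_t^-)$. We show by induction that $y_t\le4N$. Write $V_t=V_{t-1}+\phi\phi^\top$. Then
$$\|V_t\Lambda_{t-1}^{1/2}\|_F\le\sqrt{y_{t-1}}+\sqrt\varepsilon,\qquad V_t(V_{t-1}^{-1}-V_t^{-1})V_t=\big(1+\|\phi\|_{V_{t-1}^{-1}}^2\big)\phi\phi^\top.$$
Hence $y_t^-\le4N+4\sqrt{\varepsilon N}+3\le11N$. By Hölder's inequality and (16),
$$y_t\le y_t^--\gamma\operatorname{tr}(V_t^3\Lambda_t^-)\le y_t^--\gamma(y_t^-)^{3/2}/\sqrt\varepsilon.$$
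If $y_t^->4N$, the subtracted term exceeds $8\sqrt{\varepsilon N}$. So $y_t\le4N$ in all cases.

The Monte Carlo noise in the mean update is $w_t=-\gamma V_tB_{t-1}\xi_t$. By (15), its conditional second moment satisfies
$$\mathbb E_t\|w_t\|^2=\gamma^2\operatorname{tr}(V_t^2\Sigma_{t-1})\le24\gamma\tau\varepsilon.\tag{17}$$

**3. The accumulated noise.** Later design matrices depend on $w_t$, so the accumulated noise need not be Gaussian. We split it by spectral scale. Let $\alpha$ range over the at most $L$ numbers $2^j\lambda\le\lambda+T$, $j\ge0$. Let $\Pi_t^\alpha$ be the spectral projector of $V_t$ on $[\alpha,2\alpha)$. Set $z_0^\alpha=0$ and
$$z_t^\alpha=(1-\gamma\alpha)A_tz_{t-1}^\alpha+\Pi_t^\alpha w_t,\qquad Q_t^\alpha=\Sigma_t^{-1}+\frac{\alpha^2}\tau V_t^{-1}.$$
The matrix $Q_t^\alpha$ is determined before $\xi_t$ is drawn. By Step 1,
$$A_tQ_t^\alpha A_t\preceq Q_{t-1}^\alpha,\qquad\Pi_t^\alpha Q_t^\alpha\Pi_t^\alpha\preceq(5\alpha/\tau)I.$$
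With (17), this gives $\mathbb E_t\|\Pi_t^\alpha w_t\|_{Q_t^\alpha}^2\le120\,\varepsilon a$, where $a=\gamma\alpha\le1/2$.

Let $J_t=\mathbb E\exp\big(\|z_t^\alpha\|_{Q_t^\alpha}^2/(240\varepsilon)\big)$. Lemma E.1 and Jensen's inequality give $J_t\le e^aJ_{t-1}^{1-a}$, hence $J_t\le e$. So, outside a negligible event, for all $t$,
$$\sum_\alpha\|z_t^\alpha\|_{Q_t^\alpha}\le L\sqrt{240\,\varepsilon L}\le C/L.\tag{18}$$

**4. The covariance covers the error.** The vector $v_t=m_t-\theta^\star-\sum_\alpha z_t^\alpha$ satisfies
$$v_t=A_tv_{t-1}+\gamma f_t,\qquad f_t=-\nabla U_t(\theta^\star)+\sum_\alpha\alpha A_tz_{t-1}^\alpha.$$
In the linear model, Lemma A.1 gives $\|\nabla U_t(\theta^\star)\|_{V_t^{-1}}^2=2\big(U_t(\theta^\star)-U_t(\hat\theta_t)\big)\le2\lambda$. With (18), $\|f_t\|_{V_t^{-1}}\le C\sqrt\tau/L$.

Fix $t$ and a vector $x$ with $\|x\|_{\Sigma_t}=1$. Define backwards $x_t=x$ and $x_{s-1}=A_sx_s$. Then
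$$x^\top v_t=-x_0^\top\theta^\star+\gamma\sum_{s=1}^tx_s^\top f_s.$$
Iterating (14) gives
$$\frac\tau\lambda\|x_0\|^2+\gamma\tau\sum_{s=1}^t\|x_s\|^2\le1.$$
In particular $\|x_0\|\le1/L$. Moreover $\gamma\|x_s\|_{V_s}^2\le\|x_s\|^2-\|x_{s-1}\|^2$. By Cauchy–Schwarz and summation by parts,
$$
\begin{aligned}
\Big(\gamma\sum_{s=1}^t\|x_s\|_{V_s}\Big)^2&\le\gamma\Big(\sum_{s=1}^t\frac1{t-s+1}\Big)\sum_{s=1}^t(t-s+1)\big(\|x_s\|^2-\|x_{s-1}\|^2\big)\\
&\le\gamma L\sum_{s=1}^t\|x_s\|^2\le\frac L\tau.
\end{aligned}
$$
Thus $|x^\top v_t|\le CL^{-1/2}$. Taking the supremum over $x$ and adding (18), we get $\|m_t-\theta^\star\|_{\Sigma_t^{-1}}\le1$.

**5. Conclusion.** By (15), $\|\phi_t\|_{\Sigma_t}^2\le2\tau\|\phi_t\|_{V_t^{-1}}^2\big(1+\operatorname{tr}(V_t\Lambda_t)\big)$. Cauchy–Schwarz, Lemma E.2 and (16) give
$$\sum_t\|\phi_t\|_{\Sigma_t}\le\sqrt{2\tau dL(T+N)}\le CdL^4\sqrt T.$$
Lemma A.2, with $P_t=\Sigma_t$ and $\nu_t=1$, completes the proof. ∎

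## E Auxiliary lemmas

**Lemma E.1.** *Let $Y$ be a centered Gaussian vector with $\mathbb E\|Y\|^2\le a<1$. For every vector $x$,*
$$\mathbb E e^{\|x+Y\|^2/2}\le(1-a)^{-1/2}e^{\|x\|^2/(2(1-a))}.$$
*Consequently, every centered Gaussian vector satisfies $\mathbb P(\|Y\|^2>L\,\mathbb E\|Y\|^2)\le2e^{-L/4}$.*

*Proof.* In an eigenbasis of the covariance, the expectation equals $\prod_i(1-\sigma_i^2)^{-1/2}e^{x_i^2/(2(1-\sigma_i^2))}$. Now use $\sigma_i^2\le a$ and $\prod_i(1-\sigma_i^2)\ge1-a$. For the tail bound, rescale to $a=1/2$ and apply Markov's inequality. ∎

**Lemma E.2** (Abbasi-Yadkori et al., 2011, Lemmas 10 and 11). *Let $\lambda\ge1$, $\|x_t\|\le1$ and $\bar V_t=\lambda I+\sum_{s<t}x_sx_s^\top$. Then*
$$\sum_{t\le T}\|x_t\|_{\bar V_t^{-1}}^2\le2d\log(1+T)\le dL.$$

**Lemma E.3** (Pinelis, 1994, Theorem 3.5). *Let $Y_1,\dots,Y_t$ be martingale differences in a Euclidean space, with $\|Y_s\|\le c_s$ for constants $c_s$. For $x>0$,*
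$$\mathbb P\Big(\Big\|\sum_sY_s\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_sc_s^2}\Big).$$

**Lemma E.4** (Bakry–Émery inequality; see Bobkov and Ledoux, 2000). *Let $p\propto e^{-U}$ on a convex set where $\nabla^2U\succeq A\succ0$. Every smooth positive probability density $q$ on that set satisfies*
$$\mathrm{KL}(q|p)\le\tfrac12\,\mathbb E_q\|\nabla\log(q/p)\|_{A^{-1}}^2.$$
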